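\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\rew}{\mathtt{Rew}}
\newcommand{\CR}{\mathtt{CR}}

\title{One Inequality for Reward and Disparity:\\ A Short Proof of the Anytime Guarantee for Improving Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Improving Multi-Armed Bandit (IMAB) problem, in which each of $k$ arms pays more the more often it is pulled, with diminishing returns. Patil, Nair, Ghalme and Khan gave an algorithm that is $O(k)$-competitive without knowing the horizon $T$, and that brings every arm to its true potential. We derive both guarantees, for the same algorithm, from one line of inequalities. The idea is to apply a standard consequence of concavity to the algorithm's own extrapolations of the reward functions. The original analysis states the ratio $32k$ and derives $200k$. Ours gives $k+\frac14$ for $T\ge 4k$, with the exact leading constant for this algorithm, and $32k$ for $T\ge 2k+k/60$. The algorithm spends $2k$ steps on initialization, and some condition on $T$ is known to be necessary. We show that our bound has the right order for every $T>2k$.
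\end{abstract}

\section{Introduction}

A student who is taught, or an employee who is given an assignment, becomes more capable as a result. Whoever hands out such opportunities must therefore weigh present performance against future growth, usually without knowing when the outcome will be judged. The Improving Multi-Armed Bandit (IMAB) problem \cite{HKR} models this with $k$ arms whose rewards are unknown, non-decreasing, concave functions of the number of pulls.

Patil, Nair, Ghalme and Khan \cite{PNGK} proposed a natural \emph{anytime} algorithm, which we call $\alg$. It extends each reward function along its most recent increment. It then pulls the arm whose extension has the largest total over as many pulls as the most-pulled arm has received. Their main theorem states that $\alg$ has competitive ratio $O(k)$, specifically at most $32k$, and takes $O(k\log k)$ time per step. The proof \cite[Appendix D]{PNGK} approximates sums by integrals, compares areas through similar triangles, and studies the first arm to cross each number of pulls. A nested case analysis then leads to the bound $200k$. A separate argument shows that every arm approaches its limiting reward.

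We measure an arm by its \emph{slope} after $n$ pulls. This is the number $\sigma$ for which the linear rewards $\sigma,2\sigma,\dots,n\sigma$ would have given the same total. For example, an arm with constant reward $b$ has slope $2b/(n+1)$, while a late bloomer with reward $\varepsilon n$ has slope $\varepsilon$. The slope of a concave function can only fall as $n$ grows, and the extensions built by $\alg$ are concave too. So an arm whose extension has the largest slope at a future point must \emph{already have} at least that slope.

\medskip\noindent\textbf{Our Results:} This observation (Lemma~\ref{lem:key}), summed over the arms, proves the main theorem of \cite{PNGK} with ratio $k+\frac14$ for $T\ge4k$ (Theorem~\ref{thm:main}). The same lemma shows that after $T$ steps no arm is improving by more than $2k/T$ per pull, which gives their second guarantee (Theorem~\ref{thm:fair}). The proofs use no outside results.

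The theorem is printed in \cite{PNGK} with no condition on $T$, and in that form it is false: Li \cite{Li} observed that the ratio is quadratic in $k$ at $T=2k$. We prove the $O(k)$ bound on the whole range where it is true, which for large $k$ is $T-2k=\Omega(k)$ (Theorem~\ref{thm:lower}). The specific constant $32$ holds for $T\ge 2k+k/60$ and fails for $2k\le T\le 2k+(k-48)/80$. For $T>2k$ between these thresholds we determine the ratio only to within a factor of two.

\subsection{Related Work}

Heidari, Kearns and Roth \cite{HKR} introduced the IMAB problem and studied it with a known horizon. Optimistic linear extrapolation is used there and in later work on regret \cite{LHK,MTPR}. From \cite{PNGK} we take the algorithm and the overall plan, which is to bound each arm's reward below by a quadratic in its number of pulls and then add up. Our contribution is the proof of the quadratic bound.

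Blum and Ravichandran \cite{BR} showed that randomization lowers the ratio to $O(\sqrt k\log k)$; see also \cite{BGRS}. Their algorithm keeps an arm while it stays above a line through the origin, so a quadratic bound holds by design, but the line must be supplied or guessed. Lemma~\ref{lem:key} can be read as saying that $\alg$ respects the right line, in a cumulative sense, without being told it.

Li \cite{Li} removed the logarithm with a probe-and-commit algorithm, and also gave deterministic bounds for $T\ge2k$ that do not rely on the theorem of \cite{PNGK}. If all $k$ arms are probed, the doubling argument of \cite[Section 3.4]{Li} yields a deterministic anytime ratio of $64k$ on that range. This concerns a different algorithm, and we know of no analysis of $\alg$ besides the original one. The monotonicity in Lemma~\ref{lem:slope} and the proof of Proposition~\ref{prop:opt} both appear in \cite[Lemma 3.1]{Li}. The new step is to apply this monotonicity to the extensions instead of the true reward functions.

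\section{Model and Preliminaries}

We write $[k]=\{1,\dots,k\}$. Call $g:\{0,1,2,\dots\}\to\mathbb R$ \emph{admissible} if $g(0)=0$ and the increments $g(n)-g(n-1)$ are non-negative and non-increasing in $n\ge1$. An admissible function need not be bounded.

\paragraph{Model and Problem Definition:} An instance consists of admissible functions $f_1,\dots,f_k$ with values in $[0,1]$, and the $n$-th pull of arm $i$ pays $f_i(n)$.\footnote{The model of \cite{PNGK} allows $f_i(0)\ge0$. This value is never collected or observed, and lowering it to $0$ preserves monotonicity and diminishing returns. So no generality is lost.} Let
\[
\rew_i(n)=f_i(1)+\dots+f_i(n),\qquad \Delta_i(n)=f_i(n)-f_i(n-1),\qquad a_i=\lim_{n\to\infty}f_i(n).
\]
The limit $a_i$ is the \emph{true potential} of arm $i$. Let $N_i(t)$ count the pulls of arm $i$ before step $t$, and put $N_i=N_i(T+1)$. Then $\sum_iN_i=T$, and the algorithm earns $\alg(T)=\sum_i\rew_i(N_i)$.

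\paragraph{Offline Optimum:} Let $\opt(T)$ be the largest total reward of any $T$ pulls.

\begin{proposition}[\cite{HKR}]\label{prop:opt}
$\opt(T)=\max_{j}\rew_j(T)$.
\end{proposition}
\begin{proof}
Each $f_i$ is non-decreasing, so $\rew_i(n_i)\le\frac{n_i}{T}\rew_i(T)$ for $n_i\le T$. Sum this over any allocation with $\sum_in_i=T$.
\end{proof}

\paragraph{The Algorithm:} $\alg$ is Algorithm 1 of \cite{PNGK}. In the first $2k$ steps it pulls every arm twice. At each step $t>2k$ it sets $M=\max_jN_j(t)$ and computes the estimates
\begin{equation}\label{eq:index}
p_j(t)=\rew_j(N_j(t))+\sum_{m=1}^{M-N_j(t)}\bigl[f_j(N_j(t))+m\,\Delta_j(N_j(t))\bigr],\qquad j\in[k].
\end{equation}
It pulls an arm with the largest estimate. Ties go to an arm with the fewest pulls, and any fixed rule settles the remaining ties.

\paragraph{Performance Metric:} We use the strict competitive ratio.

\begin{definition}
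$\CR_\alg(T)$ is the infimum of all $\alpha$ such that $\opt(T)\le\alpha\cdot\alg(T)$ on every instance with $k$ arms. It is infinite if there is no such $\alpha$.
\end{definition}

\section{Lower Bounds and the Cost of Initialization}\label{sec:lower}

Every deterministic algorithm has competitive ratio at least $k/2$ \cite[Section 3]{PNGK}. The next theorem records the further limits of $\alg$ itself. It shows what can be true, and it is not used to prove the upper bounds.

\begin{theorem}\label{thm:lower}
The competitive ratio of $\alg$ satisfies
\begin{enumerate}[label=(\alph*)]
\item $\CR_\alg(T)\ge k^2/6$ for $1\le T\le2k$;
\item $\CR_\alg(T)\ge\dfrac{T(T+1)}{10(T-2k)+6}$ for $2k\le T<3k$;
\item $\CR_\alg(T)\ge\dfrac{k(T+1)}{T+2k}$ for $T\ge2k$.
\end{enumerate}
\end{theorem}

Part (b) extends Li's example at $T=2k$ \cite[Section 1]{Li}. Since $T(T+1)>4k^2$, it exceeds $32k$ whenever $0\le T-2k\le(k-48)/80$. The instances are given in Appendix~\ref{app:lower}.

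\section{A Short Analysis of the Anytime Algorithm}

We state the two guarantees in Section~\ref{sec:guarantees} and prove them in full in Sections~\ref{sec:main} and~\ref{sec:fair}. Neither proof depends on how ties are broken.

\subsection{The Guarantees}\label{sec:guarantees}

\begin{theorem}\label{thm:main}
For every $k\ge1$,
\[
\CR_\alg(T)\le
\begin{cases}
k\left(1+\dfrac1T\right)&\text{if }T\ge4k,\\[3mm]
\dfrac{T(T+1)}{8(T-2k)}&\text{if }2k<T\le4k.
\end{cases}
\]
In particular, $\CR_\alg(T)\le32k$ for all $T\ge2k+k/60$, and $\opt(T)\le(k+\frac14)\,\alg(T)+4k$ for all $T\ge1$. Each step of $\alg$ takes $O(k)$ arithmetic operations.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives $\CR_\alg(T)=\Theta\bigl(k+k^2/(T-2k)\bigr)$ for all $T>2k$, and $\CR_\alg(T)\to k$ as $T\to\infty$.

\begin{theorem}\label{thm:fair}
After $T>2k$ steps, every arm $j$ has $\Delta_j(N_j)\le2k/T$. Consequently $f_j(N_j(T))\to a_j$ as $T\to\infty$.
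\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Define the \emph{slope} of a function $g$ at $n\ge1$ by
\[
\sigma(g,n)=\frac{g(1)+g(2)+\dots+g(n)}{1+2+\dots+n}.
\]

\begin{lemma}\label{lem:slope}
If $g$ is admissible, then $\sigma(g,n)$ is non-increasing in $n$ and is at least $g(n)-g(n-1)$.
\end{lemma}
\begin{proof}
The running averages of a non-increasing sequence, with any fixed positive weights, are non-increasing, and each is at least the last term averaged. Use this twice: $g(n)/n$ is the running average of the increments of $g$, and $\sigma(g,n)$ is the running average of the numbers $g(m)/m$ with weights $m$.
\end{proof}

The next lemma is the only place where the selection rule enters.

\begin{lemma}\label{lem:key}
Suppose that $\alg$ pulls arm $i$ at step $t$, where $2k<t\le T$, and let $n=N_i(t)$. Then for every arm $j$,
\[
\sigma(f_i,n)\ge\sigma(f_j,T)\qquad\text{and}\qquad\sigma(f_i,n)\ge\Delta_j(N_j(t)).
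\]
\end{lemma}
\begin{proof}
For each arm $j$, let $g_j$ agree with $f_j$ up to $N_j(t)$ and continue with the constant increment $\Delta_j(N_j(t))$. Then $g_j$ is admissible and $g_j\ge f_j$. By \eqref{eq:index} we have $p_j(t)=g_j(1)+\dots+g_j(M)$, so arm $i$ maximizes $\sigma(g_j,M)$ over $j$. Since $n\le M\le T$, Lemma~\ref{lem:slope} gives
\[
\sigma(f_i,n)=\sigma(g_i,n)\ \ge\ \sigma(g_i,M)\ \ge\ \sigma(g_j,M)\ \ge\ \sigma(g_j,T).
\]
The last term is at least $\sigma(f_j,T)$ because $g_j\ge f_j$. By Lemma~\ref{lem:slope} it is also at least $g_j(T)-g_j(T-1)=\Delta_j(N_j(t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T>2k$ and $\lambda=\opt(T)/(T(T+1))$. By Proposition~\ref{prop:opt}, some arm $j$ has $\sigma(f_j,T)=2\lambda$.

If $N_i\ge3$, the last pull of arm $i$ comes after step $2k$, and Lemma~\ref{lem:key} gives $\sigma(f_i,N_i-1)\ge2\lambda$. This says that the first $N_i-1$ rewards of arm $i$ average at least $\lambda N_i$. The last reward is no smaller than this average, so
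\begin{equation}\label{eq:square}
\rew_i(N_i)\ge\lambda N_i^2\qquad\text{whenever }N_i\ge3.
\end{equation}
Let $c=\max\{T/k,4\}$. Then \emph{every} arm satisfies $\rew_i(N_i)\ge\lambda(2cN_i-c^2)$. For $N_i\ge3$ this follows from \eqref{eq:square} and $(N_i-c)^2\ge0$, and for $N_i=2$ the right side is at most $0$. Summing over the arms,
\[
\alg(T)\ \ge\ \lambda\,(2cT-c^2k)=
\begin{cases}
\lambda T^2/k&\text{if }T\ge4k,\\
8\lambda(T-2k)&\text{if }T\le4k.
\end{cases}
\]
This is the claimed bound on $\CR_\alg(T)$.

The remaining assertions are arithmetic. For $T\ge4k$ the ratio is at most $k+\frac14$. If the integer $S=T-2k$ lies in $[k/60,2k]$, then
\[
T(T+1)=4k^2+4kS+S^2+2k+S\le(240+4+2+2+1)\,kS<32k\cdot8S.
\]
For $T<4k$ the additive bound holds because $\opt(T)\le T$. Finally, the sum in \eqref{eq:index} is an arithmetic progression, so with stored running totals each estimate costs $O(1)$ operations.
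\end{proof}

The condition $N_i\ge3$ in \eqref{eq:square} is needed, since an arm that always pays $0$ is still pulled twice. The corresponding lemma of \cite{PNGK} is asserted for all arms, which is why no condition on $T$ appears there.

\subsection{Proof of Theorem~\ref{thm:fair}}\label{sec:fair}

\begin{proof}
A most-pulled arm $i$ has $N_i\ge T/k>2$, so its last pull occurs at a step $t>2k$. Diminishing returns, Lemma~\ref{lem:key} and the bound $f_i\le1$ give, for every arm $j$,
\[
\Delta_j(N_j)\le\Delta_j(N_j(t))\le\sigma(f_i,N_i-1)\le\frac{2}{N_i}\le\frac{2k}{T}.
\]
Now let $T\to\infty$. If arm $j$ is pulled infinitely often, its reward tends to $a_j$ by definition. If it is pulled only $L$ times in all, the display forces $\Delta_j(L)=0$. All later increments then vanish too, so $f_j(L)=a_j$.
\end{proof}

\section{Conclusion and Future Work}

Both guarantees of \cite{PNGK} follow from the fact that the slope of an optimistic extension never increases. The proof also shows how to shorten the initialization. With $\Delta_i(1)=f_i(1)$, one initial pull per arm is enough. For that variant \eqref{eq:square} holds whenever $N_i\ge2$, and taking $c=T/k\ge2$ gives the ratio $k(1+1/T)$ for all $T\ge2k$.

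For long horizons the ratio of $\alg$ tends to exactly $k$, while the lower bound of \cite{PNGK} for all deterministic algorithms is $k/2$. We leave open the best constant for deterministic anytime algorithms.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\ell(n)=\min\{n/T,1\}$. Each instance below has an arm with reward function $\ell$, so $\opt(T)\ge(T+1)/2$.

\paragraph{Part (a).} Give one arm the function $\ell$ and let the others pay $0$. If $T<k$, choose for this an arm that $\alg$ does not pull in $T$ steps on the all-zero instance. The run is unchanged, so $\alg(T)=0$ and the ratio is infinite. If $k\le T\le2k$, no arm is pulled more than twice. Then $\alg(T)\le3/T$, and the ratio is at least $T(T+1)/6\ge k^2/6$.

\paragraph{Part (b).} Let $S=T-2k\le k-1$ and $1<\gamma\le2$. Give arm $1$ the function $\ell$, give $S$ decoy arms the function $\gamma\min\{n,2\}/T$, and let the rest pay $0$. If there is a decoy then $T\ge5$, so all rewards lie in $[0,1]$.

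After initialization, and as long as $M\le3$, a decoy with two pulls has estimate $\gamma M(M+1)/(2T)$. This is strictly larger than the estimates of arm $1$ and of the zero arms. When $M=3$ it equals $6\gamma/T$, so it also exceeds the estimate $5\gamma/T$ of a decoy with three pulls. The $S$ steps after initialization therefore pull each decoy once, and $\alg(T)=(3+5\gamma S)/T$. Letting $\gamma\to1$ gives the bound.

\paragraph{Part (c).} Give every arm the function $\ell$. Up to step $T$ all estimates are equal, so after initialization $\alg$ always pulls a least-pulled arm. Hence $N_i\le T/k+1$ for all $i$, and
\[
\alg(T)=\sum_{i\in[k]}\frac{N_i(N_i+1)}{2T}\le\frac{T/k+2}{2}.
\]
The ratio is therefore at least $k(T+1)/(T+2k)$. \qed

\end{document}
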